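# The price of consistency in risk-averse multistage stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker whose multi-period risk measure is inconsistent is usually advised to replace it with a consistent one. We ask how much of the original objective must then be given up. For problems with nonnegative costs on finite scenario trees, we define the *price of consistency* as the best worst-case approximation ratio of a deterministic rule that sees only the current stage, the costs already paid and the remaining problem. For finite feasible sets we compute this price exactly, at every horizon, for all expected conditional risk measures (ECRMs) with law-invariant coherent components. When finite, it is attained by an explicit discounted nested risk measure. It exceeds one unless all components but the last are expectations. We show that, contrary to a theorem of Homem-de-Mello and Pagnoncelli, only these ECRMs are consistent in their sense. We also find the exact price of ECRMs in linear programs, among rules that ignore sunk costs and the monetary unit. Finally, for finite feasible sets and a common risk level, we find the prices of the CVaR of the total cost and of the sum of stagewise CVaRs. In that setting, with four or more stages, the expected conditional CVaR has a strictly higher price than the CVaR of the total cost.

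**Keywords:** Stochastic programming; risk aversion; consistency; expected conditional risk measures; approximation ratio

## 1 Introduction

Multistage stochastic programs are often implemented one stage at a time. Once a decision has been made and new data observed, the unrealized branches of the scenario tree are discarded and what remains is solved again. Nothing is lost in this way when the objective is an expectation. Under risk aversion, however, the best decision at a node may depend on the discarded branches. Shapiro (2009) calls a model time consistent when there is no such dependence, a requirement known in decision theory as consequentialism (Hammond, 1988). Nested risk measures satisfy it (Ruszczyński, 2010). Among law-invariant coherent risk measures of the total cost, only the expectation and the worst case are time consistent (Kupper and Schachermayer, 2009; Shapiro, 2012).

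Homem-de-Mello and Pagnoncelli (2016), henceforth HP, call a risk measure consistent if in every instance, and at every node, some optimal solution remains optimal for the conditional problem. They examine three alternatives to nesting the Conditional Value-at-Risk (CVaR). Two of them, the CVaR of the total cost and the sum of the CVaRs of the stage costs, are shown to be inconsistent. The third is the $\mathbb E$-CVaR of Pflug and Ruszczyński (2005), which HP extend to the class of *expected conditional risk measures* (ECRMs) and recommend as consistent. Later work has adopted ECRMs for that reason (Khatami et al., 2020).

Their comparison suggests a quantitative question. Suppose that one of these measures is the true objective, and that we may use any consistent risk measure in its place. How close to the true optimum can we guarantee to be? We call the best factor the *price of consistency*. Our lower bounds hold for arbitrary deterministic rules that disregard the discarded branches, whether or not they come from a risk measure.

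We answer the question for all three measures, assuming nonnegative costs and finite scenario trees. Consider $T\ge3$ stages, finite feasible sets and a common level $\alpha\in(0,1)$. Let $\kappa=1/(1-\alpha)$, which is the factor one can guarantee by ignoring risk. The price of $\mathbb E$-CVaR is the number $C_2$ given by

$$C_T=1,\qquad C_t(C_t-1)=(\kappa-1)\,C_{t+1},\quad C_t>1,\quad t=T-1,\dots,2 .$$

The other two prices solve

$$C\,(C-m)^{T-2}=(\kappa-m)^{T-2},\qquad m<C<\kappa,$$

with $m=1$ for the total cost and $m=T-1$ for the stagewise sum. The latter price is $\kappa$ when $T-1\ge\kappa$. In particular, $\mathbb E$-CVaR is not consistent, and for $T\ge4$ its price is higher than that of the CVaR of the total cost. Our result for ECRMs covers arbitrary law-invariant coherent components. We also obtain its exact counterpart for linear programs, among rules that ignore sunk costs and the monetary unit.

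The closest earlier work is that of Iancu et al. (2015), who introduce multiplicative bounds between a static and a nested risk measure for nonnegative costs on a given tree. For CVaR they describe the tightest nested upper bound, and they report an analytical treatment of lower bounds for two periods. We borrow their way of comparing risk measures. Our contribution is to find the optimal factor at every horizon, over all trees and all rules, including objectives that are not functions of the total cost. Asamov and Ruszczyński (2015) construct consistent approximations to a given problem, and Rudloff et al. (2014) study the suboptimality caused by re-solving an inconsistent model. Pflug and Pichler (2016) and Shapiro and Li (2026) recover consistency through conditional risk measures that depend on a policy for the whole tree. The price of consistency measures the loss from withholding that kind of information.

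Section 2 defines the price. Section 3 presents a small example, which also explains why ECRMs are inconsistent. We treat ECRMs in Section 4 and the other two measures in Section 5. Section 6 compares the results, and Section 7 concludes.

## 2 The price of consistency

Fix $T\ge3$, and write $a_{[t]}$ for $a_1,\dots,a_t$. As in HP, we consider the problem

$$\min\ \mathbb F\big(f_1(x_1,\xi_1),\dots,f_T(x_T,\xi_T)\big)\quad\text{s.t.}\quad x_t\in\mathcal X_t(x_{[t-1]},\xi_{[t]}),\quad t=1,\dots,T, \tag{$\mathcal P$}$$

where $\xi_1$ is deterministic and $x_t$ is a function of $\xi_{[t]}$. Throughout, the scenario tree is finite, every feasible history has a feasible continuation, and the costs $Z_t=f_t(x_t,\xi_t)$ of feasible decisions are nonnegative. An instance is *finite* if its feasible sets are finite. It is *linear* if the costs are linear and the feasible sets are bounded and given by linear inequalities in $x_{[t]}$.

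We describe what remains of an instance at a node recursively. A *stage-$t$ problem* is the set of actions available there. At stage $T$ an action is just a cost. At stage $t<T$ an action is a pair $(z,\pi)$, where $z$ is the immediate cost and $\pi=[p_1:G_1,\dots,p_n:G_n]$ is a *lottery*. The lottery lists the conditional probabilities of the children of the node and the stage-$(t+1)$ problems faced at them. For $\lambda\ge0$, we write $\lambda G$ and $\lambda\pi$ for the result of multiplying all costs by $\lambda$, and similarly for actions.

**Definition 2.1.** *A* rule *$R$ selects an action from each stage-$t$ problem $G$, as a function of $t$, $G$ and the past costs $Z_{[t-1]}$. The rule is* regular *if it ignores the past costs and $R(\lambda G)=\lambda R(G)$ for all $\lambda>0$.*

Applying a rule at every node produces a feasible policy.

**Definition 2.2.** *The* ratio *of a rule on a class of instances is the least $C$ such that, on every instance of the class, the $\mathbb F$-value of its policy is at most $C$ times the optimal value. The ratio is infinite if there is no such $C$. The* price of consistency *$\Pi(\mathbb F)$ is the infimum of the ratios of all rules on finite instances. We write $\Pi_{\rm lin}(\mathbb F)$ for the infimum of the ratios of regular rules on linear instances.*

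**Remark 1:** Take any multi-period risk function in the sense of HP, consistent or not. Solving its conditional problem at each node, with ties broken from the data of that problem, defines a rule. Our lower bounds on $\Pi$ therefore apply to all these risk functions, and also to schemes that change the risk function from stage to stage. We require regularity in the linear case because a rule could otherwise encode information about other branches in the low-order digits of a continuous decision. □

A *nested risk measure* will mean one of the form

$$\mathbb G=Z_1+N_2,\qquad N_T=\varrho_T(Z_T),\qquad N_t=\varrho_t(Z_t+d_tN_{t+1}),\quad 2\le t<T. \tag{2.1}$$

Here $d_t\in(0,1]$ is a discount factor, and $\varrho_t$ is a law-invariant coherent risk measure applied conditionally on $\xi_{[t-1]}$. By positive homogeneity, $\mathbb G$ is an ordinary composition applied to discounted costs, so it is consistent by Theorem 4.1 of HP.

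**Proposition 2.3.** *If $\mathbb G$ is nested and $\mathbb G\le\mathbb F\le C\,\mathbb G$ for all nonnegative costs on all finite trees, then $\Pi(\mathbb F)\le C$.*

**Proof:** Let $R$ select a minimizer in the Bellman recursion for (2.1). This is a rule, and its policy minimizes $\mathbb G$ because each $\varrho_t$ is monotone. If $Z$ denotes its costs and $Z'$ those of another policy, then $\mathbb F(Z)\le C\,\mathbb G(Z)\le C\,\mathbb G(Z')\le C\,\mathbb F(Z')$. □

We use three conventions when building instances.

- The *sure payment* $\langle c,j\rangle$ is an action that costs $c$ at stage $j$, costs nothing at other stages, and leaves no further choices. It can be offered at any stage $t\le j$, on any scenario subtree.
- Probability left unassigned in a lottery leads to a problem without costs.
- A problem can be placed below an earlier node by inserting stages without costs, choices or randomness.

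## 3 A bill-paying problem

### 3.1 Coherent risk measures

Let $\rho$ be a law-invariant coherent risk measure, defined on the bounded random variables of a standard atomless space. Let $U^*$ denote the nonincreasing rearrangement of $U$ on $(0,1)$. A *spectrum* is a nonincreasing function $\sigma\ge0$ on $(0,1)$ with integral one. By Kusuoka (2001) and Jouini et al. (2006), there is a set $\mathcal S$ of spectra such that

$$\rho(U)=\sup_{\sigma\in\mathcal S}\int_0^1\sigma U^* . \tag{3.1}$$

Conversely, every such supremum is law invariant and coherent. We also use the Hardy–Littlewood inequality: if $\tau\ge0$ is bounded and nonincreasing and $u$ is uniform on $(0,1)$, then

$$\mathbb E[\tau(u)U]\le\int_0^1\tau U^*. \tag{3.2}$$

Equality holds when $U=U^*(u)$, and such a $u$ exists after enlarging the probability space.

Let $\phi(p)=\sup_{\sigma\in\mathcal S}\int_0^p\sigma$ be the risk of a unit cost incurred with probability $p$. Put

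$$\kappa=\sup_{\sigma\in\mathcal S}\sigma(0+)=\lim_{p\downarrow0}\phi(p)/p\ \in[1,\infty].$$

We have $\rho\ge\mathbb E$, with $\rho=\mathbb E$ exactly when $\kappa=1$. If $\kappa$ is finite, then $\rho(U)\le\kappa\,\mathbb E U$ for $U\ge0$.

For $\mathrm{CVaR}_\alpha$ we have $\kappa=1/(1-\alpha)$, and a single spectrum $\kappa\mathbf 1_{(0,1/\kappa)}$ suffices. The formula of Rockafellar and Uryasev (2002) and its dual read, for $U\ge0$,

$$\mathrm{CVaR}_\alpha(U)=\min_\eta\{\eta+\kappa\,\mathbb E(U-\eta)_+\}=\max\{\kappa\,\mathbb E[hU]:0\le h\le1,\ \mathbb Eh\le1/\kappa\}. \tag{3.3}$$

In particular, $\mathrm{CVaR}_\alpha(U)=\kappa\,\mathbb EU$ whenever $P(U>0)\le1/\kappa$.

### 3.2 Problem formulation

The ECRM with components $\rho_2,\dots,\rho_T$ is

$$\mathbb F(Z)=Z_1+\sum_{t=2}^T\mathbb E\big[\rho_t(Z_t\mid\xi_{[t-1]})\big]. \tag{3.4}$$

The components will always be law invariant and coherent, with associated $\mathcal S_t$, $\phi_t$ and $\kappa_t$. The choice $\rho_t=\mathrm{CVaR}_{\alpha_t}$ gives $\mathbb E$-CVaR.

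Take $T=3$, $\rho_2=\mathrm{CVaR}_\alpha$ and $1<b<\kappa$. At one of two second-stage nodes, a unit bill arrives. A fraction $x$ is paid at once, and the balance costs $b(1-x)$ at stage 3. Consider two instances.

- The bill arrives with probability $1-\alpha$, and the other node has no costs. The objective is $x+b(1-x)/\kappa$, whose unique minimizer is $x=0$.
- The bill arrives with probability $\alpha$, and the other node has an unavoidable second-stage cost of 1. The objective is $1+\alpha b(1-x)$, whose unique minimizer is $x=1$.

A rule faces the same problem in both instances, so it errs in at least one. If $x$ must be 0 or 1, its ratio is at least $\min\{\kappa/b,\,1+\alpha b\}$. Balancing two errors in this way is familiar from rent-or-buy problems (Karlin et al., 1988). Section 4 determines how the errors compound over time.

### 3.3 Discussion on inconsistency of ECRMs

**Proposition 3.1.** *The ECRM (3.4) is consistent in the sense of HP if and only if $\rho_2=\dots=\rho_{T-1}=\mathbb E$.*

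**Proof:** If the condition holds, then (3.4) is nested. Otherwise, choose $t<T$, $p$ and $b$ with $1<b<\phi_t(p)/p$. Let the bill arrive at stage $t$ with probability $p$, with the balance due at stage $t+1$ and no other costs. The objective $\phi_t(p)x+pb(1-x)$ has the unique minimizer $x=0$. Once the bill has arrived, the conditional objective is $x+b(1-x)$, whose unique minimizer is $x=1$. □

This contradicts Theorem 5.1 of HP. The difficulty lies in their display (5.6), which moves the minimization over stage-$t$ decisions inside the preceding risk measure. The expression being minimized contains an average over sibling nodes, so it cannot be minimized node by node. Their risk-neutral reformulation of $\mathbb E$-CVaR is unaffected. It carries the variable $\eta$ of (3.3) as a state, however, and their definition of consistency does not let a subproblem inherit that variable.

## 4 Expected conditional risk measures

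Write (3.4) as $\mathbb F=Z_1+W_2$, where

$$W_{T+1}=0,\qquad W_t=\rho_t(Z_t)+\mathbb E[W_{t+1}],$$

and both operators are conditional on $\xi_{[t-1]}$. For a lottery $\pi$ over stage-$t$ problems, let $Q_t(\pi)$ be the least achievable value of $W_t$. Let $W_t^R(\pi)$ be its value under a rule $R$ when all earlier costs are zero.

Given $R$ and a class of instances, finite or linear, let $s_t$ be the least constant such that $W_t^R(\pi)\le s_tQ_t(\pi)$ for all lotteries in that class. Inserting a stage without costs or choices changes neither value, and so

$$\text{ratio of }R\ \ge\ s_2\ge s_3\ge\dots\ge s_T\ge1. \tag{4.1}$$

Both of our upper bounds use the following comparison.

**Lemma 4.1.** *Let $\sigma\le\kappa<\infty$ be a spectrum. Let $\theta:[0,\kappa]\to[0,\infty)$ be nondecreasing, with $\theta(q)/q$ nonincreasing. If $\int\theta(\sigma)\le C$, then $\int\theta(\sigma)U^*\le C\int\sigma U^*$ for every bounded $U\ge0$.*

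**Proof:** The set where $\theta(\sigma)<C\sigma$ is an initial interval of $(0,1)$. Choose $c\ge0$ such that $U^*\ge c$ on that interval and $U^*\le c$ elsewhere. Then $\int(\theta(\sigma)-C\sigma)U^*\le c\int(\theta(\sigma)-C\sigma)\le0$. □

### 4.1 Finite instances

For $b\ge0$, define

$$\psi_t(b)=\sup_{\sigma\in\mathcal S_t}\int_0^1\max\{\sigma,b\}=\sup_{0\le p\le1}\{\phi_t(p)+(1-p)b\}. \tag{4.2}$$

The two expressions agree because spectra are nonincreasing. The function $\psi_t$ is continuous and nondecreasing, and $\psi_t(b)\ge b$.

Suppose that $\kappa_2,\dots,\kappa_{T-1}$ are finite, and set $C_T=1$. Given $r=C_{t+1}$, put $C_t=r$ if $r\ge\kappa_t$. Otherwise, let $C_t$ be the solution in $(r,\kappa_t)$ of

$$C=\psi_t(\kappa_tr/C). \tag{4.3}$$

This solution exists and is unique. Indeed, the right-hand side is continuous and nonincreasing in $C$, and it equals $\kappa_t$ at $C=r$. At $C=\kappa_t$, the bound $\phi_t(p)\le\min\{1,\kappa_tp\}$ gives

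$$\psi_t(r)\le1+(1-1/\kappa_t)\,r<\kappa_t. \tag{4.4}$$

**Theorem 4.2.** *Let $\mathbb F$ be the ECRM (3.4). If one of $\kappa_2,\dots,\kappa_{T-1}$ is infinite, then $\Pi(\mathbb F)=\infty$. Otherwise $\Pi(\mathbb F)=C_2$, and there is a nested risk measure $\mathbb G$ with $\mathbb G\le\mathbb F\le C_2\,\mathbb G$ for all nonnegative costs.*

**Proof:** *Lower bound.* Let $R$ have a finite ratio. Fix $2\le t<T$, and suppose that $s_{t+1}\ge r\ge1$. We claim that

$$s_t\ge\min\{\kappa_tr/b,\ \psi_t(b)\}\qquad\text{for all }b>0. \tag{4.5}$$

Take $0<r'<r$ and a lottery $\pi$ with $y:=W^R_{t+1}(\pi)>r'Q_{t+1}(\pi)$. Offer $R$ the stage-$t$ problem

$$G=\{\langle y/b,t\rangle,\ (0,\pi)\}.$$

Suppose first that $R$ takes the sure payment. Its value on $[\epsilon:G]$ is $\phi_t(\epsilon)y/b$, whereas the optimal value is at most $\epsilon y/r'$. Letting $\epsilon\downarrow0$ gives $s_t\ge\kappa_tr'/b$.

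Suppose instead that $R$ takes $(0,\pi)$. Its value on $[p:\{\langle y/b,t\rangle\},\ 1-p:G]$ is $\phi_t(p)y/b+(1-p)y$. Paying at both nodes has value $y/b$. Maximizing over $p$ gives $s_t\ge\psi_t(b)$.

Letting $r'\uparrow r$ proves (4.5). If $\kappa_t=\infty$, then (4.5) with $r=1$ gives $s_t\ge b$ for every $b$, so no rule has a finite ratio. If $\kappa_2,\dots,\kappa_{T-1}$ are finite, we obtain $s_t\ge C_t$ by backward induction. When $r=C_{t+1}\ge\kappa_t$, the step follows from (4.1). When $r<\kappa_t$, it follows from (4.5) with $b=\kappa_tr/C_t$, for which both terms equal $C_t$.

*Upper bound.* We construct (2.1) backwards so that

$$N_t\le W_t\le C_tN_t. \tag{4.6}$$

Start with $\varrho_T=\rho_T$. Suppose that (4.6) holds at $t+1$, and write $r=C_{t+1}$, $C=C_t$ and $\kappa=\kappa_t$. If $r\ge\kappa$, take $\varrho_t=\mathbb E$ and $d_t=1$. Then (4.6) follows from $\mathbb EZ_t\le\rho_t(Z_t)\le r\,\mathbb EZ_t$.

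If $r<\kappa$, let $b=\kappa r/C$. For $\sigma\in\mathcal S_t$, the integral $\int\max\{\sigma,b'\}$ is at most $C$ at $b'=b$, and it equals $\kappa>C$ at $b'=\kappa$. Choose $b_\sigma\in[b,\kappa]$ at which it equals $C$. Then $\max\{\sigma,b_\sigma\}/C$ is a spectrum, and we define

$$\varrho_t(U)=\frac1C\sup_{\sigma\in\mathcal S_t}\int_0^1\max\{\sigma,b_\sigma\}\,U^*,\qquad d_t=\frac C\kappa. \tag{4.7}$$

For $U\ge0$, Lemma 4.1 gives $\varrho_t(U)\le\rho_t(U)$, and clearly $\varrho_t(U)\le(\kappa/C)\,\mathbb EU$. By subadditivity,

$$N_t\le\varrho_t(Z_t)+d_t\varrho_t(N_{t+1})\le\rho_t(Z_t)+\mathbb EN_{t+1}\le W_t .$$

For the other inequality, fix $\sigma\in\mathcal S_t$ and take a uniform $u$ with $Z_t=Z_t^*(u)$. By (3.2), and since $bd_t=r$,

$$CN_t\ge\mathbb E\big[\max\{\sigma(u),b_\sigma\}(Z_t+d_tN_{t+1})\big]\ge\int\sigma Z_t^*+r\,\mathbb EN_{t+1}\ge\int\sigma Z_t^*+\mathbb EW_{t+1}.$$

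Taking the supremum over $\sigma$ proves (4.6). Hence $\mathbb G\le\mathbb F\le C_2\mathbb G$, and Proposition 2.3 applies. □

**Remark 2:** The discounting in (4.7) cannot be omitted, although $\mathbb F$ has none. Suppose that a rule always takes the cheaper of two sure payments. This is true of every undiscounted nested measure, and of re-solving the ECRM itself. Offer the rule $\{\langle1,t\rangle,\langle b,t+1\rangle\}$ with probability $\epsilon$, and let $b\downarrow1$ and $\epsilon\downarrow0$. Its ratio is then at least $\kappa_t$, for every $2\le t<T$. For $\mathbb E$-CVaR with a common level, such a rule has no better guarantee than the risk-neutral one. □

### 4.2 Linear instances

In a linear program a rule can hedge by paying part of the bill. The effect is to replace $\max\{q,\kappa r/C\}$ in (4.2)–(4.3) by a smaller function. For $1\le r<C\le\kappa<\infty$ and $0\le v\le\kappa/(C-r)$, put

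$$x_v=\frac{\kappa-(C-r)v}{\kappa+rv}\in[0,1],\qquad b_v=\frac rC\big(\kappa-(C-r)v\big)\in\Big[0,\frac{\kappa r}C\Big].$$

Direct substitution gives

$$(1-x_v)b_v=rvx_v,\qquad \kappa x_v+(1-x_v)b_v=Cb_v/r. \tag{4.8}$$

For $q\in[0,\kappa]$, define

$$\theta(q)=\max_v\,\{qx_v+(1-x_v)b_v\}=\max_v\,(q+rv)x_v. \tag{4.9}$$

This is a maximum of affine functions with slopes in $[0,1]$ and nonnegative intercepts. Thus $\theta$ is nondecreasing and 1-Lipschitz, and $\theta(q)/q$ is nonincreasing. Moreover, $q\le\theta(q)\le\max\{q,\kappa r/C\}$, and $\theta(q)$ is nonincreasing in $C$.

With $w=\kappa+rv$, the quantity being maximized equals

$$\frac1r\Big[\kappa C+(\kappa-q)(C-r)-(C-r)w-\frac{\kappa C(\kappa-q)}w\Big].$$

Maximizing over $\kappa\le w\le\kappa C/(C-r)$ yields

$$\theta(q)=\begin{cases}\dfrac1r\Big(\sqrt{\kappa C}-\sqrt{(\kappa-q)(C-r)}\Big)^2,& q\le\kappa r/C,\\[1ex] q,& q\ge\kappa r/C.\end{cases} \tag{4.10}$$

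Suppose that $\kappa_2,\dots,\kappa_{T-1}$ are finite, and set $D_T=1$. Given $r=D_{t+1}$, put $D_t=r$ if $r\ge\kappa_t$. Otherwise, take $\kappa=\kappa_t$ in (4.10) and let $D_t$ be the solution $C\in(r,\kappa_t)$ of

$$C=\sup_{\sigma\in\mathcal S_t}\int_0^1\theta(\sigma). \tag{4.11}$$

The right-hand side is continuous and nonincreasing in $C$. It tends to $\kappa_t$ as $C\downarrow r$, and by (4.4) it is less than $\kappa_t$ at $C=\kappa_t$. The solution therefore exists and is unique.

**Theorem 4.3.** *Let $\mathbb F$ be the ECRM (3.4). If one of $\kappa_2,\dots,\kappa_{T-1}$ is infinite, then $\Pi_{\rm lin}(\mathbb F)=\infty$. Otherwise $\Pi_{\rm lin}(\mathbb F)=D_2$, and a regular rule attains this ratio.*

**Proof:** *Upper bound.* We construct $R$ backwards so that $W_t^R\le D_tQ_t$. At stage $T$ it takes the cheapest action. For $2\le t<T$, write $r=D_{t+1}$, $C=D_t$ and $\kappa=\kappa_t$. Associate with each stage-$t$ problem the set

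$$S=\{(z,y):\ z\ge Z_t\text{ and }y\ge W_{t+1}\text{ for some policy of that problem}\}\subset\mathbb R_+^2 .$$

The policies form a polytope, on which $Z_t$ is linear and $W_{t+1}$ is convex and continuous. Hence $S$ is closed and convex. The rule selects a point $(z,y)\in S$ and takes the first action of a corresponding policy. Its immediate cost is then at most $z$, and by induction its continuation has value at most $ry$.

If $r\ge\kappa$, select a minimizer of $z+y$. Over the nodes of any lottery, we then have $W_t^R\le\rho_t(z)+r\,\mathbb Ey\le r\,\mathbb E[z+y]\le rQ_t$.

If $r<\kappa$, select $(0,0)$ when it belongs to $S$. Otherwise, select a minimizer over $S$ of

$$g(z,y)=(\kappa z+ry)^{C/r}\,z^{1-C/r},$$

where $g=\infty$ for $z=0$. This function is lower semicontinuous and coercive on $S$, so a minimizer exists and has $z>0$. We claim that the selected point satisfies

$$qz+ry\le\theta(q)z'+Cy'\qquad\text{for all }q\in[0,\kappa]\text{ and }(z',y')\in S. \tag{4.12}$$

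This is clear for $(0,0)$. In the other case, put $v=y/z$. The first-order condition for $\log g$ on the convex set $S$ is

$$\kappa z+ry\le\big(\kappa-(C-r)v\big)z'+Cy'\qquad\text{for all }(z',y')\in S .$$

Letting $z'\to\infty$ shows that $v\le\kappa/(C-r)$. Multiplying by $(q+rv)/(\kappa+rv)\le1$ and using (4.9) proves (4.12).

Now take a lottery over stage-$t$ problems. Regard the selected points $(z,y)$ as random variables, and let $(z',y')$ be the values of $(Z_t,W_{t+1})$ under an optimal policy for the lottery. Fix $\sigma\in\mathcal S_t$, take a uniform $u$ with $z=z^*(u)$, and put $q=\sigma(u)$ in (4.12). By (3.2), (4.11) and Lemma 4.1,

$$\int\sigma z^*+r\,\mathbb Ey\le\int\theta(\sigma)(z')^*+C\,\mathbb Ey'\le C\big(\rho_t(z')+\mathbb Ey'\big)=CQ_t .$$

Taking the supremum over $\sigma$ gives $W_t^R\le CQ_t$.

At stage 1 the rule minimizes $Z_1+Q_2$, so its ratio is at most $D_2$. All the selection criteria are positively homogeneous. Breaking ties on one representative of each family $\{\lambda G:\lambda>0\}$ therefore makes the rule regular.

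*Lower bound.* Let $R$ be regular with a finite ratio, and fix $2\le t<T$. For a linear lottery $\pi$ with $W^R_{t+1}(\pi)=1$ and for $b>0$, consider

$$G_b(\pi)=\{(x,\ (1-x)b\,\pi):0\le x\le1\}.$$

This problem is linear, because multiplying the right-hand sides of the constraints of $\pi$ by $(1-x)b$ multiplies all its decisions and costs by that factor. If $R$ selects $x$, regularity implies that its continuation has value $(1-x)b$. Compare this with the choice $x=0$ on $[\epsilon:G_b(\pi)]$. We obtain

$$\frac{\phi_t(\epsilon)}\epsilon\,x+(1-x)b\le s_t\,b\,Q_{t+1}(\pi)\qquad\text{for all }\epsilon\in(0,1). \tag{4.13}$$

If $\kappa_t=\infty$, this forces $x=0$. The lottery $[1:G_b(\pi)]$ then gives $s_t\ge b$ for every $b$, so no regular rule has a finite ratio.

Suppose now that $\kappa_2,\dots,\kappa_{T-1}$ are finite. We prove $s_t\ge D_t$ by backward induction. By (4.1), we may assume that $r=D_{t+1}<\kappa=\kappa_t$. Write $C=D_t$, and suppose that $s_t<C$.

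By induction and scaling, there are lotteries $\pi^n$ with $W^R_{t+1}(\pi^n)=1$ and $\limsup_nQ_{t+1}(\pi^n)\le1/r$. Fix $v$ with $b_v>0$, and let $x^n$ be the choice of $R$ in $G_{b_v}(\pi^n)$. By (4.13),

$$\limsup_n\{\kappa x^n+(1-x^n)b_v\}\le Cb_v/r .$$

Since $b_v<\kappa$, the second identity in (4.8) shows that $\limsup_nx^n\le x_v$.

For each $q\in[0,\kappa]$ we now choose problems $H^n(q)$. If $\theta(q)=q$, let $H^n(q)=\{\langle1,t\rangle\}$. Otherwise, let $v$ attain the maximum in (4.9), so that $b_v>q$, and let $H^n(q)=G_{b_v}(\pi^n)$. In both cases, the immediate cost $z^n(q)$ and the continuation value $y^n(q)$ of $R$ satisfy

$$\liminf_n\{qz^n(q)+y^n(q)\}\ge\theta(q).$$

Fix $\sigma\in\mathcal S_t$, and let $q_1,\dots,q_M$ be its averages over $M$ equal subintervals of $(0,1)$. Consider the uniform lottery over $H^n(q_1),\dots,H^n(q_M)$. Paying 1 immediately at every node shows that its optimal value is at most 1. By (3.1) and (3.2), the value of $R$ is at least

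$$\frac1M\sum_{i=1}^M\big(q_iz^n(q_i)+y^n(q_i)\big).$$

Letting $n\to\infty$ and then $M\to\infty$ gives $s_t\ge\int\theta(\sigma)$. Taking the supremum over $\sigma$ and using (4.11) yields $s_t\ge C$, a contradiction. □

### 4.3 Explicit $\mathbb E$-CVaR formulas

**Corollary 4.4.** *Let $\rho_t=\mathrm{CVaR}_{\alpha_t}$ with $\alpha_t\in[0,1)$. If $C_{t+1}<\kappa_t$, then*

$$C_t(C_t-1)=(\kappa_t-1)\,C_{t+1}. \tag{4.14}$$

*If $D_{t+1}<\kappa_t$, then $D_t$ is the unique solution in $(1,\kappa_t)$ of*

$$D_t-D_{t+1}=D_t\Big(\frac{\kappa_t-D_t}{\kappa_t+D_t-2}\Big)^2. \tag{4.15}$$

*The nested measure of Theorem 4.2 has $\varrho_T=\mathrm{CVaR}_{\alpha_T}$ and, for $t<T$,*

$$\varrho_t=(1-\lambda_t)\,\mathbb E+\lambda_t\,\mathrm{CVaR}_{\alpha_t},\qquad\lambda_t=\frac{C_t-C_{t+1}}{C_t^2},\qquad d_t=\min\{1,(1-\alpha_t)C_t\}.$$

**Proof:** We omit the index $t$. For $b\le\kappa$ we have $\psi(b)=1+\alpha b$, which gives (4.14). In (4.7) we have $b_\sigma=b$ and $\max\{\sigma,b\}=b+(1-b/\kappa)\sigma$, which gives $\varrho_t$.

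Equation (4.11) reads $C=1+(\kappa-1)(\sqrt C-\sqrt{C-r})^2/r$. With $a=\sqrt{(C-1)/(\kappa-1)}$, this becomes $\sqrt{C-r}=\sqrt C-a\sqrt r$. Squaring and solving for $r$ gives $r=4a^2C/(1+a^2)^2$, which is (4.15). The last expression is strictly increasing in $C\in(1,\kappa)$, so the solution is unique. □

Thus, on finite instances, an optimal consistent substitute for $\mathbb E$-CVaR is a discounted version of the nested mean–CVaR model used by Philpott and de Matos (2012).

## 5 Measuring total risk and measuring risk separately

Fix $\alpha\in(0,1)$ and $\kappa=1/(1-\alpha)$. The other two measures studied by HP are

$$\mathbb F^{\rm tot}=\mathrm{CVaR}_\alpha(Z_1+\dots+Z_T),\qquad\mathbb F^{\rm sep}=Z_1+\sum_{t=2}^T\mathrm{CVaR}_\alpha(Z_t).$$

**Theorem 5.1.** *Let $m=1$ if $\mathbb F=\mathbb F^{\rm tot}$, and let $m=T-1$ if $\mathbb F=\mathbb F^{\rm sep}$. If $m\ge\kappa$, then $\Pi(\mathbb F)=\kappa$. Otherwise, $\Pi(\mathbb F)$ is the unique solution in $(m,\kappa)$ of*

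$$C\,(C-m)^{T-2}=(\kappa-m)^{T-2}. \tag{5.1}$$

*In each case an undiscounted nested risk measure attains the price.*

The measure $\mathbb F^{\rm sep}$ rewards different branches for paying in the same stage. The next lemma shows that no rule can coordinate them. Its proof uses an ascending-price procedure of the kind found in auction theory (Demange et al., 1986).

**Lemma 5.2.** *Let $R$ have a finite ratio $C$ for $\mathbb F$ on finite instances. There are numbers $L_2\ge\dots\ge L_T$, with average at least $m$, that have the following property. For each $t$, there are a stage $j\ge t$ and a sequence of tuples $(c,B_1,\dots,B_m)$, where $c>0$ and the $B_i$ are finite stage-2 problems, such that:*

*(i) each $B_i$ offers a sure payment of at most $c$ at stage $j$;*

*(ii) in $B_1,\dots,B_m$, with zero past cost, $R$ selects sure payments that fall in distinct stages;*

*(iii) along the sequence, $c\to0$ and the sum of those payments divided by $c$ tends to $L_t$.*

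**Proof:** For $\mathbb F^{\rm tot}$, take $L_t=1$, $j=T$ and $B_1=\{\langle c,T\rangle\}$.

For $\mathbb F^{\rm sep}$, fix $\delta>0$ and start with $c_2=\dots=c_T=\delta$. Offer $R$ the stage-2 problem $\{\langle c_2,2\rangle,\dots,\langle c_T,T\rangle\}$, and multiply the selected amount by $1+\delta$. Repeat until every stage has been selected at least once.

At each offer some amount is still $\delta$, so the selected amount is at most $C\delta$. The procedure therefore stops, with final amounts $c_s\in[\delta,(1+\delta)C\delta]$. Let $B_{s-1}$ be the last problem in which stage $s$ was selected. There $R$ pays $c_s/(1+\delta)$ at stage $s$, and every amount offered is at most its final value.

Let $\delta\to0$ along a sequence on which each $c_s/\delta$ converges to some $w_s\in[1,C]$. Given $t$, let $j$ minimize $w_j$ over $j\ge t$, and put $c=c_j$ and $L_t=\sum_sw_s/w_j$. Properties (i)–(iii) hold, and $L_t$ is nonincreasing in $t$. Finally, the Cauchy–Schwarz inequality gives $\sum_tL_t\ge(\sum_sw_s)(\sum_t1/w_t)\ge m^2$. □

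**Proof of Theorem 5.1:** Both measures lie between the expected total cost and $\kappa$ times that cost. Hence $\Pi(\mathbb F)\le\kappa$ by Proposition 2.3.

Suppose that $m\ge\kappa$, so that $\mathbb F=\mathbb F^{\rm sep}$. Apply Lemma 5.2 with $t=2$, and consider the uniform lottery over $B_1,\dots,B_m$. Its optimal value is at most $c$. Under $R$, each stage cost is positive with probability $1/m\le1/\kappa$, so the value of $R$ is $\kappa$ times its expected cost. The ratio is thus at least $\kappa L_2/m\ge\kappa$. From now on, let $m<\kappa$.

*Lower bound.* Let $R$ have a finite ratio $C$. Say that $s>0$ is *attained at stage $t$* if there is a finite stage-$t$ problem in which $R$, with zero past costs, selects a sure payment $c'>0$, while some policy has expected total cost at most $c'/s$. Clearly 1 is attained at stage $T$. If $s$ is attained at stage 2 by $G$, then the lottery $[1/\kappa:G]$ shows that $s\le C$.

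Suppose that $s$ is attained at stage $t+1$ by $G$, with payment $c'$. We claim that $ks$ is attained at stage $t$ whenever $k>0$ and

$$L_t+(\kappa-m)/k>C. \tag{5.2}$$

Take $j$ and $(c,B_1,\dots,B_m)$ from Lemma 5.2, with $c$ small. Put $\epsilon=c/(kc')$ and $p=1/\kappa-\epsilon$, and define the stage-$t$ problem

$$G'=\{\langle c,j\rangle,\ (0,[\epsilon:G])\}.$$

Consider the instance whose root leads to $[p:B_1,\dots,p:B_m,\ 1-mp:G']$, with $G'$ placed at stage $t$. By (i), its optimal value is at most $c$.

Suppose that $R$ declines the sure payment in $G'$. By (ii), each random variable to which $\mathbb F$ applies CVaR is then positive with probability at most $p+\epsilon=1/\kappa$. The value of $R$ is therefore $\kappa$ times its expected cost, namely

$$\kappa p\,(\text{sum of the payments in the }B_i)+\kappa(1-mp)\,\epsilon c' .$$

Divided by $c$, this expression tends to the left-hand side of (5.2). Far enough along the sequence, $R$ must therefore select $\langle c,j\rangle$. The other action allows an expected cost of at most $\epsilon c'/s=c/(ks)$, which proves the claim.

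It follows that $k_2\cdots k_{T-1}\le C$ whenever each $k_t$ satisfies (5.2). This forces $L_t<C$ for $2\le t<T$, and

$$\prod_{t=2}^{T-1}\frac{\kappa-m}{C-L_t}\le C .$$

The average of $L_2,\dots,L_{T-1}$ is at least $m$, because the omitted number $L_T$ is the smallest. Hence $C>m$, and the arithmetic–geometric mean inequality gives $(\kappa-m)^{T-2}\le C(C-m)^{T-2}$. So $C$ is at least the solution of (5.1).

*Upper bound.* Let $C$ now solve (5.1), and put $k=(\kappa-m)/(C-m)>1$. Then

$$k^{T-2}=C,\qquad kC=\kappa+(k-1)m .$$

Define $\mathbb G$ by (2.1), with all $d_t=1$ and

$$\varrho_2=\frac\kappa{kC}\,\mathbb E+\frac{(k-1)m}{kC}\,\mathrm{CVaR}_{1-m/\kappa},\qquad\varrho_3=\dots=\varrho_T=\mathrm{CVaR}_{1-1/k}.$$

Let $X=Z_2+\dots+Z_T$. Put $V_T=X$ and $V_t=\varrho_{t+1}(V_{t+1}\mid\xi_{[t]})$, so that $\mathbb G=Z_1+\varrho_2(V_2)$.

On nonnegative variables we have $\varrho_2\le(\kappa/C)\,\mathbb E$, and $\varrho_t\le k\,\mathbb E$ for $t\ge3$. Apply these bounds to $X\le\eta+(X-\eta)_+$, using monotonicity and translation invariance. We get

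$$\varrho_2(V_2)\le\eta+\frac\kappa C\,k^{T-2}\,\mathbb E(X-\eta)_+=\eta+\kappa\,\mathbb E(X-\eta)_+ .$$

By (3.3) and subadditivity, $\mathbb G\le\mathbb F^{\rm tot}\le\mathbb F^{\rm sep}$.

Next, there is a random variable $0\le h\le1$ with $\mathbb Eh\le m/\kappa$ and $\mathbb F-Z_1\le\kappa\,\mathbb E[hX]$. For $\mathbb F^{\rm tot}$ this is (3.3). For $\mathbb F^{\rm sep}$, take the maximum of the $m$ maximizers in (3.3). The martingale

$$M_t=1+(k-1)\,\mathbb E[h\mid\xi_{[t]}]$$

takes values in $[1,k]$. Thus $M_{t+1}/M_t$ is a conditional density bounded by $k$, and (3.3) gives $M_tV_t\ge\mathbb E[M_{t+1}V_{t+1}\mid\xi_{[t]}]$. Since $M_T\ge kh$, we obtain

$$\kappa\,\mathbb E[hX]\le\frac\kappa k\,\mathbb E[M_2V_2]=\frac\kappa k\,\mathbb EV_2+\frac{k-1}k\,\kappa\,\mathbb E[hV_2]\le C\varrho_2(V_2).$$

The last step uses $\kappa\,\mathbb E[hV_2]\le m\,\mathrm{CVaR}_{1-m/\kappa}(V_2)$, again from (3.3). Hence $\mathbb F\le C\,\mathbb G$, and Proposition 2.3 completes the proof. □

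## 6 Comparing the three measures

**Corollary 6.1.** *For a common level $\alpha\in(0,1)$, the price $\Pi(\mathbb E\text{-CVaR})$ equals $\Pi(\mathbb F^{\rm tot})$ when $T=3$, and is strictly larger when $T\ge4$.*

**Proof:** By (4.14), and since $C_2>C_3>\dots>C_T=1$,

$$C_2=\prod_{t=2}^{T-1}\frac{C_t}{C_{t+1}}=\prod_{t=2}^{T-1}\frac{\kappa-1}{C_t-1}\ge\Big(\frac{\kappa-1}{C_2-1}\Big)^{T-2}.$$

Equality holds exactly when $T=3$. Now compare with (5.1) for $m=1$. □

Table 1 evaluates the formulas at $\alpha=0.95$, where the risk-neutral rule guarantees a factor of 20. The entries are worst cases, and the loss on a particular instance may be much smaller.

| Price | $T=3$ | $T=4$ | $T=5$ | $T=6$ | $T=12$ |
|---|---|---|---|---|---|
| $\Pi(\mathbb F^{\rm tot})$ | 4.89 | 7.80 | 9.86 | 11.35 | 15.45 |
| $\Pi(\mathbb F^{\rm sep})$ | 5.36 | 8.75 | 11.16 | 12.91 | 17.75 |
| $\Pi(\mathbb E\text{-CVaR})$ | 4.89 | 10.15 | 14.40 | 17.05 | 19.96 |
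| $\Pi_{\rm lin}(\mathbb E\text{-CVaR})$ | 2.96 | 5.08 | 6.98 | 8.56 | 13.73 |

Table 1: Prices of consistency for $\alpha=0.95$.

For a common level, both prices of $\mathbb E$-CVaR tend to $\kappa$ as the horizon grows, but at different rates. Equation (4.14) can be written as

$$(\kappa-C_t)(\kappa+C_t-1)=(\kappa-1)(\kappa-C_{t+1}),$$

so $\kappa-\Pi\le\alpha^{T-2}(\kappa-1)$. By (4.15), the linear prices increase to $\kappa$, and the increments of $1/(\kappa-\Pi_{\rm lin})$ tend to $\kappa/(4(\kappa-1)^2)$. Hence

$$\kappa-\Pi_{\rm lin}\sim\frac{4(\kappa-1)^2}{\kappa T}.$$

For $\alpha=1/2$, equation (4.15) gives exactly $\Pi_{\rm lin}=2-2/T$.

## 7 Conclusions

We have determined how much is lost, in the worst case, when each of the three non-nested models of HP is optimized without reference to the discarded branches. On finite instances with nonnegative costs, an explicit nested risk measure matches the best deterministic rule in every case where the price is finite.

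The results bear on how $\mathbb E$-CVaR is implemented. Its risk-neutral reformulation yields an optimal policy when the auxiliary variable $\eta$ is passed from one stage to the next. If the model is instead solved afresh at each stage, with a common level, its guarantee is no better than that of ignoring risk. The rules of Section 4 recover as much of the difference as their respective classes allow.

We have not treated randomized rules, and the linear prices of the two measures in Section 5 remain open.
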